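\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}{Example}
\newcommand{\mmse}{\mathsf{mmse}^\star}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\mathrm{tr}}
\newenvironment{proof}{\paragraph*{Proof}}{\hfill$\square$\newline}

\title{\LARGE \bf A Sharp Exchange Rate Between Samples and Bits\\ for Stationary Ergodic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian signal, the spectrum determines how many linear samples are needed at a given bitrate. We ask what remains true for an arbitrary stationary ergodic signal of finite variance. Let $\mmse(f)$ be the least mean squared error attainable from non-adaptive linear samples taken at rate $f$, with an unrestricted decoder. We prove that a code of $R$ nats per unit time can have distortion $D$ only if $R\ge\frac12\int_0^\infty\ln^+(\mmse(f)/D)\,df$. For every positive, convex, strictly decreasing error profile on a bounded interval, we construct signals that come arbitrarily close to equality. It follows that $\mmse(f_s)$ is at most $(e^{2b}-1)/(2b)$ times the distortion-rate function at $R$, where $b=R/f_s$, and that this constant is the best possible for every $b$. When the samples must also be encoded at bitrate $R$, we determine the worst-case relative excess distortion up to an absolute constant factor. In particular, to come within a factor $1+\epsilon$ of the distortion-rate function, a sampling rate of order $R/\epsilon$ suffices for every such signal, whatever its bandwidth, and is necessary for some.
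\end{abstract}

\section{INTRODUCTION}
An analog signal can be summarized by a number of samples per second or by a number of bits per second. Sampling theory measures the first resource and rate-distortion theory measures the second. An encoder may be any function of the waveform, whereas a sampler must be linear, so a signal that is cheap to encode might be expensive to sample.

Kipnis, Eldar and Goldsmith \cite{KEG}, building on \cite{KGEW}, studied the two resources together under the name analog-to-digital compression (ADX). They showed that the distortion-rate function (DRF) of a Gaussian stationary signal at bitrate $R$ is attained by sampling at a finite rate, which is typically below the Nyquist rate. Their explanation is that a bitrate constraint reduces the number of degrees of freedom that matter, and they suggested that the same principle might apply to non-Gaussian signals. Their analysis rests on Gaussian water-filling. For a general signal there is no such formula, and the spectrum may reveal little about either sampling or compression.

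In this paper we give a quantitative form of the principle that holds for every stationary ergodic signal of finite variance. Write $D_X(R)$ for the DRF, with $R$ in nats per unit time, and $\mmse(f)$ for the least error attainable by non-adaptive linear sampling at rate $f$. Our first result is the \emph{area inequality}
\begin{equation}\label{eq:intro}
R\;\ge\;\frac12\int_0^\infty\ln^+\frac{\mmse(f)}{D_X(R)}\,df .
\end{equation}
The right side has the form of the Gaussian water-filling rate, with the sampling error in place of the spectrum. Our second result is that \eqref{eq:intro} cannot be improved: it is nearly an equality for suitable signals, and their error profile can be prescribed. Together these results give the exact exchange rate
\begin{equation}\label{eq:kappa}
\sup_X\frac{\mmse(f_s)}{D_X(R)}=\kappa(b)\triangleq\frac{e^{2b}-1}{2b},\qquad b=\frac{R}{f_s}.
\end{equation}
For instance, one sample for each bit of the optimal code always comes within $3.4$ dB of that code, and no smaller figure than $\kappa(\ln 2)\approx3.35$ dB is valid for all signals.

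The samples in \eqref{eq:kappa} are not quantized. Our third result concerns the full ADX setting, in which they are encoded at the same bitrate $R$. There the worst-case relative excess distortion lies between $\kappa(b)-1$ and an absolute constant times $\kappa(b)-1$. We do not determine that constant.

We now place these results in context. Wu and Verd\'u \cite{WV} related almost lossless analog compression to information dimension. Jalali and Maleki \cite{JM} showed that a compression code can be used to decode random linear samples. Rezagah, Jalali, Erkip and Poor \cite{RJEP} deduced that stationary processes can be recovered with vanishing distortion at sampling rates above their rate-distortion dimension. These two works are the closest to ours. Their guarantees are aimed at the limit of small distortion, and to our knowledge the optimal relation at positive distortion was not known. Guo and Davies \cite{GD} studied the sample-distortion function of specific models and used its convexity. Price and Woodruff \cite{PW} used the capacity of the Gaussian channel to prove a lower bound of order $1/\epsilon$ for $(1+\epsilon)$-approximate sparse recovery. Sampling combined with coding has also been studied for sparse memoryless signals \cite{KREG} and for selection of components \cite{BN}.

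Several known ideas enter the proofs. We add random samples one at a time and compare the information they carry with the current error, as Reeves and Pfister \cite{RP} do for i.i.d.\ priors. This step uses the near-Gaussianity of random projections \cite{DF}. The extremal signals are superposition codes \cite{Cover}, whose layers display an all-or-nothing behavior like that in \cite{RXZ}. To control every sampler at once we use the small Fourier coefficients of a random set, in the spirit of Alon and Roichman \cite{AR}. The ADX encoder combines exponential weights and Stein's identity \cite{LB} with a midpoint comparison similar to that of \cite{Aud}.

Section~\ref{sec:intuition} explains the results on a simple example. Section~\ref{sec:setting} defines the problem. Section~\ref{sec:main} contains the area inequality, its converse and the exchange rate. Section~\ref{sec:adx} treats encoding of the samples, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

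\section{A Codeword in Wideband Noise}\label{sec:intuition}
This section is heuristic and is not used in the proofs.

Suppose that a signal of duration $T$ is the sum of two parts. The first is one of $e^{RT}$ random codewords of power $P$, and the second is Gaussian noise of power $D$. Both are spread over a very wide band. An encoder achieves distortion $D$ at bitrate $R$ by naming the codeword.

Every linear sample sees the two parts in the ratio $P/D$. It therefore acts as one use of a Gaussian channel and carries at most $\frac12\ln(1+P/D)$ nats about the codeword. The error stays near $P+D$ until the sampling rate reaches $2R/\ln(1+P/D)$, and then drops to $D$. On a logarithmic scale the error curve bounds a rectangle above the level $D$, and half the area of this rectangle is $R$. This is the equality case of \eqref{eq:intro} for a single codeword.

A stationary signal consists of many such blocks. The sampler can then spend all its samples on some of the blocks and ignore the others, which makes the error a convex function of the sampling rate. To resist this strategy the signal needs many layers of codewords, each with its own threshold. Among convex profiles of a given area, the one that is highest at $f_s$ is a straight line. Optimizing the line gives $\kappa(b)$.

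Two things must be proved. The first is that no signal is worse than this picture suggests. The second is that no sampler does better on the layered signal, even if it knows the codebooks and mixes arbitrarily many blocks in order to align their interference.

\section{Problem Formulation and Preliminaries}\label{sec:setting}
\subsection{Signals, Samplers and Codes}
A \emph{signal} is a real, measurable, stationary and ergodic process $X(\cdot)$ on $\R$, with mean zero and variance $\sigma_X^2<\infty$. We write $\|\cdot\|$ for the norm of $\mathrm L_2[0,T]$, $|\cdot|$ for the Euclidean norm, and $\ln^+=\max\{\ln,0\}$.

A \emph{linear sample} is an element of the closed linear span of $\{X(t),\,t\in\R\}$ in mean square. This covers the bounded linear samplers of \cite{KEG}. A sampler of rate $f$ over $[0,T]$ is a vector $Y$ of at most $fT$ linear samples. It may depend on $T$ and on the law of $X$, but not on the realization. Define
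\begin{align*}
\mmse(f)&=\lim_{T\to\infty}\ \inf_Y\ \tfrac1T\,\E\|X-\E[X|Y]\|^2,\\
D_X(R)&=\lim_{T\to\infty}\ \inf_{\mathcal C}\ \tfrac1T\,\E\min_{c\in\mathcal C}\|X-c\|^2,\\
D^\star(f,R)&=\lim_{T\to\infty}\ \inf_{Y,\mathcal C,c(\cdot)}\ \tfrac1T\,\E\|X-c(Y)\|^2 .
\end{align*}
Here $\mathcal C\subset\mathrm L_2[0,T]$ has at most $e^{RT}$ elements and $c(\cdot)$ takes values in $\mathcal C$. The last quantity is the ADX distortion. Clearly $D^\star(f,R)\ge\max\{\mmse(f),D_X(R)\}$.

\subsection{Basic Properties}
Schemes for adjacent intervals can be concatenated. Hence each of the three limits exists and equals the infimum over $T$, and each function is convex and non-increasing. Repeating one finite sampler periodically gives a multi-branch uniform sampler. Our upper bounds can therefore be approached within that class.

Call $T$ \emph{good} if the shift by $kT$ is ergodic for every integer $k\ge1$. For an ergodic flow, all but countably many $T$ are good \cite{PS}.

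We use one form of the source coding theorem for ergodic sources \cite{Berger,Gray}, applied to blocks of length $T$. If $T$ is good, $r>0$, and $\hat X$ is a random element of $\mathrm L_2[0,T]$, then
\begin{equation}\label{eq:sct}
I(X_{[0,T]};\hat X)\le rT\ \Longrightarrow\ \tfrac1T\E\|X-\hat X\|^2\ge D_X(r).
\end{equation}

\section{The Exchange Rate}\label{sec:main}
\subsection{The Area Inequality and Its Converse}
\begin{thm}[area inequality]\label{thm:area}
Let $X$ be a stationary ergodic signal of finite variance, and let $R,D>0$ satisfy $D_X(R)\le D$. Then
\[
\frac12\int_0^\infty\ln^+\frac{\mmse(f)}{D}\,df\;\le\;R .
\]
\end{thm}

\begin{thm}[converse]\label{thm:converse}
Let $M$ be a positive, continuous, convex and strictly decreasing function on a compact interval $[0,F]$, and put
\[
R_M(D)=\frac12\int_0^F\ln^+\frac{M(f)}{D}\,df .
\]
For every $\epsilon>0$ there is a stationary ergodic signal of finite variance such that
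\begin{itemize}
\item[(i)] $\mmse(f)\ge M(f)-\epsilon$ for $0\le f\le F$;
\item[(ii)] $D_X(R_M(D))\le D+\epsilon$ for $M(F)\le D<M(0)$.
\end{itemize}
\end{thm}

Thus a signal can be as hard to sample as $M$ prescribes and, at the same time, as easy to encode as Theorem~\ref{thm:area} allows.

The proofs are in the Appendix, and we outline them here. For Theorem~\ref{thm:area}, let $W$ be the index of an optimal codeword. If the current error is $v$, a fresh random sample is nearly Gaussian with variance $v$. Given $W$, its variance is at most $D$. It therefore reveals about $\frac12\ln(v/D)$ nats of $W$, and only $R$ nats per unit time are available. This argument needs the error to be concentrated around its mean, which we arrange by repeatedly pooling many intervals.

For Theorem~\ref{thm:converse} we use layers of codewords. We show that whatever a sampler decodes is contained in a near-minimizer of an explicit set function, which treats the undecoded layers as Gaussian noise. Removing the deepest layer of each block from such a set shows that the sampler does no better than time sharing.

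\subsection{The Sharp Constant}
\begin{thm}[exchange rate]\label{thm:kappa}
Let $f_s,R>0$ and $b=R/f_s$. Every stationary ergodic signal of finite variance satisfies
\begin{equation}\label{eq:exchange}
\mmse(f_s)\le\kappa(b)\,D_X(R),\qquad\kappa(b)=\frac{e^{2b}-1}{2b}.
\end{equation}
For no pair $(f_s,R)$ can $\kappa(b)$ be replaced by a smaller constant.
\end{thm}
\begin{proof}
Fix $D>D_X(R)$. By convexity there are $x\ge0$ and $s\ge0$ such that $\mmse(f)\ge D(x-sf)$ for all $f\ge 0$, with equality at $f_s$. If $x\le1$ then $\mmse(f_s)\le D\le\kappa(b)D$. If $x>1$, Theorem~\ref{thm:area} gives $s>0$ and
\[
R\ge\frac12\int_0^\infty\ln^+(x-sf)\,df=\frac{x\ln x-x+1}{2s}.
\]
Consequently
\[
\frac{\mmse(f_s)}{D}\le x-\frac{x\ln x-x+1}{2b}.
\]
The right side is concave in $x$. Its maximum is attained at $x=e^{2b}$ and equals $\kappa(b)$. Let $D\downarrow D_X(R)$.

For sharpness take $x=e^{2b}$ and $s=(x\ln x-x+1)/(2R)$. Let $M(f)=x-sf$ on $[0,F]$, where $M(F)=1$. Then $R_M(1)=R$. Also $x-sf_s=\kappa(b)>1$, so $f_s<F$. Theorem~\ref{thm:converse} provides a signal with $\mmse(f_s)\ge\kappa(b)-\epsilon$ and $D_X(R)\le1+\epsilon$.
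\end{proof}

\subsection{Discussion}
The function $\kappa$ is familiar from channel coding. It is the least energy per bit on the Gaussian channel at $b$ nats per use, divided by its limit as $b\to0$. It satisfies $\kappa(b)>1+b$ and $\kappa(b)=1+b+O(b^2)$.

The bandwidth does not appear in \eqref{eq:exchange}. The bound applies equally to sparse, heavy-tailed and non-bandlimited signals. It also holds for every $R$ simultaneously, so it can be optimized over $R$ at a given sampling rate.

\subsection{Examples}
\begin{example}[rectangular spectrum]
For a Gaussian signal with a flat spectrum on $[-W,W]$, we have $\mmse(f)=\sigma_X^2(1-f/2W)^+$ \cite{KEG}. For $D\le\sigma_X^2$, Theorem~\ref{thm:area} gives
\[
R\ge W\ln(\sigma_X^2/D)-W(1-D/\sigma_X^2).
\]
The Gaussian rate is the first term alone. By Theorem~\ref{thm:converse}, there are signals that are essentially as hard to sample as this one and that save the entire second term. They are the extremal signals of Theorem~\ref{thm:kappa}.
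\end{example}

\begin{example}[polynomial decay]
Suppose that $D_X(R)\le CR^{-\alpha}$ for all $R>0$. Taking $R=f$ in \eqref{eq:exchange} gives $\mmse(f)\le\kappa(1)\,Cf^{-\alpha}$. Linear sampling thus inherits every polynomial rate of decay of optimal coding.
\end{example}

\begin{example}[vanishing error]
Let $R_X(D)=\inf\{R>0:D_X(R)\le D\}$. If $\mmse(f)>0$, then Theorem~\ref{thm:area} and monotonicity give $R_X(D)\ge\frac f2\ln(\mmse(f)/D)$. Hence $\mmse(f)=0$ whenever
\[
f>\liminf_{D\downarrow0}\frac{2R_X(D)}{\ln(1/D)}.
\]
This is a continuous-time, mean-square form of the dimension bound in \cite{RJEP}.
\end{example}

\section{Encoding the Samples}\label{sec:adx}
The estimate $\E[X|Y]$ need not be describable at bitrate $R$, so Theorem~\ref{thm:kappa} does not by itself bound $D^\star(f_s,R)$. Let $\mathcal K(b)$ be the least constant such that
\[
D^\star(f_s,R)\le\mathcal K(b)\,D_X(R)
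\]
for all signals. Rescaling time shows that this constant depends only on $b=R/f_s$.

Rounding the estimate to the nearest codeword loses a constant factor, which is too much when $b$ is small. The next result, proved in the Appendix, handles that range.

\begin{prop}\label{prop:soft}
For every stationary ergodic signal of finite variance and all $f_1,f_2,R>0$,
\[
D^\star(f_1+f_2,R)\le D_X(R)+\frac{64R}{f_2}\,\mmse(f_1).
\]
\end{prop}

\begin{thm}[worst-case ADX distortion]\label{thm:adx}
For every $b>0$,
\[
\kappa(b)\le\mathcal K(b)\le1+\min\Big\{128\,b\,\kappa(2b),\ 2\kappa(b)+2\sqrt{\kappa(b)}\Big\}.
\]
Hence $\kappa(b)-1\le\mathcal K(b)-1\le C(\kappa(b)-1)$ for an absolute constant $C$.
\end{thm}
\begin{proof}
The lower bound follows from $D^\star\ge\mmse$ and Theorem~\ref{thm:kappa}. Proposition~\ref{prop:soft} with $f_1=f_2=f_s/2$, together with \eqref{eq:exchange}, gives the first upper bound.

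For the second, map $\tilde X=\E[X|Y]$ to its nearest word $c$ in a nearly optimal codebook for $X$. By orthogonality,
\[
\E\|X-c\|^2=\E\|X-\tilde X\|^2+\E\|\tilde X-c\|^2 .
\]
The triangle inequality then gives
\[
D^\star(f_s,R)\le\mmse(f_s)+\big(\sqrt{\mmse(f_s)}+\sqrt{D_X(R)}\big)^2,
\]
and we apply \eqref{eq:exchange}. For the last assertion, use the first bound and $\kappa(b)-1>b$ when $b\le1$. Use the second bound and $\kappa(b)>3$ when $b\ge1$.
\end{proof}

\begin{cor}[sampling rate for near-optimal ADX]
Let $0<\epsilon\le1$. If $f_s\ge131R/\epsilon$, then $D^\star(f_s,R)\le(1+\epsilon)D_X(R)$ for every stationary ergodic signal of finite variance. If $f_s\le R/\epsilon$, this inequality fails for some such signal.
\end{cor}
\begin{proof}
For $b\le1/131$ we have $128\,\kappa(2b)<131$. For $b\ge\epsilon$ we have $\kappa(b)>1+\epsilon$.
\end{proof}

\section{Conclusions}\label{sec:concl}
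The bitrate of a stationary ergodic signal bounds the area under its logarithmic sampling error, and this bound is tight. As a result, $f_s$ linear samples per unit time achieve at most $\kappa(R/f_s)$ times the distortion of an optimal code of rate $R$, and this factor is exact in the worst case. A sampling rate proportional to the bitrate also brings the complete ADX system close to the DRF. In this approximate sense, the principle proposed in \cite{KEG} holds without any Gaussian or bandwidth assumption.

Several questions remain. We have determined $\mathcal K(b)-1$ only up to a constant factor. The converse concerns non-adaptive samplers, and an adaptive sampler may have a better exchange rate. We have not considered noise at the sampler input. Finally, our decoders are not computationally efficient, and it would be useful to know how much of the exchange rate survives a complexity constraint.

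\appendix
\subsection{Proof of Theorem~\ref{thm:area}}
We first record a conditional central limit theorem of the type in \cite{DF,RP}.

\begin{lem}\label{lem:clt}
Fix $\eta,\sigma^2>0$. There is a function $\omega$, with $\omega(\beta)\to0$ as $\beta\to0$, for which the following holds in every dimension. Let $\zeta$ be a square-integrable random vector, $\F$ a $\sigma$-field, and $\zeta'$ a copy of $\zeta$ that is conditionally independent of it given $\F$. Let $v\in[0,\sigma^2]$, and suppose that
\[
\E\big||\zeta|^2-v\big|\le\beta,\qquad\E|\langle\zeta,\zeta'\rangle|\le\beta .
\]
Let $g$ and $z$ be a standard Gaussian vector and scalar, independent of each other and of the rest. Then
\[
h\big(\langle g,\zeta\rangle+\sqrt\eta\,z\,\big|\,\F,g\big)\ge\tfrac12\ln\big(2\pi e(v+\eta)\big)-\omega(\beta).
\]
\end{lem}
\begin{proof}
It suffices to consider a sequence of instances along which $\beta\to0$ and $v$ converges. Let $\mu$ be the conditional law of $\langle g,\zeta\rangle$ given $(\F,g)$, and let $\hat\mu$ be its characteristic function. For each $t$,
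\begin{align*}
\E|\hat\mu(t)-e^{-vt^2/2}|^2={}&\E e^{-t^2|\zeta-\zeta'|^2/2}+e^{-vt^2}\\
&-2e^{-vt^2/2}\,\E e^{-t^2|\zeta|^2/2}\ \longrightarrow\ 0 .
\end{align*}
Integrating against $e^{-t^2}dt$ shows that $\mu$ converges weakly, in probability, to the Gaussian law with the limiting variance. For $\xi\sim\mu$,
\[
h(\xi+\sqrt\eta z)=\tfrac12\ln(2\pi e\eta)+I(\xi;\xi+\sqrt\eta z).
\]
The mutual information is non-negative and weakly lower semicontinuous in $\mu$. Fatou's lemma completes the proof.
\end{proof}

By monotone convergence we may assume $D>D_X(R)$. Fix $\eta>0$. Choose a good $T_0$ and a codebook on $[0,T_0]$ with at most $e^{RT_0}$ words and distortion at most $D$. Choose a finite-dimensional subspace of $\mathrm L_2[0,T_0]$ that contains the codewords and captures all but $\eta T_0$ of the expected energy of $X$.

For any multiple $T$ of $T_0$, project each block of length $T_0$ on this subspace. Let $x$ be the vector of all the coefficients, divided by $\sqrt T$. Let $W$ be the list of indices of the nearest codewords, and let $c(W)$ be the correspondingly scaled vector. Then
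\[
\E|x|^2\le\sigma_X^2,\qquad\E|x-c(W)|^2\le D,\qquad H(W)\le RT .
\]

An \emph{experiment} of rate at most $u$ is a $\sigma$-field $\F$ generated by two objects: a random matrix $A$ with at most $uT$ rows that is independent of $X$, and the vector $Ax$ plus independent noise. Associate with it the numbers
\[
v=\E|x-\E[x|\F]|^2,\qquad q=H(W|\F)/T .
\]
Fixing a favorable realization of $A$ and removing the noise shows that
\begin{equation}\label{eq:exp}
\mmse(u)\le v+\eta .
\end{equation}

\subsubsection*{One step} Fix $\beta\in(0,1)$ and $\Delta>0$. From an experiment of rate at most $u$ with parameters $(v,q)$, we construct one of rate at most $u+\Delta$ with parameters $(v',q')$. They will satisfy $v'\le v$ and $q'\le q$, and moreover
\begin{equation}\label{eq:step}
q-q'\ge(1-\beta)\Delta\Big[\frac12\ln\frac{v+\eta}{D+\eta}-\omega(\beta)\Big]^+
\end{equation}
whenever $v-v'\le\beta/2$. Here $\omega$ is the function of Lemma~\ref{lem:clt} for $\sigma^2=\sigma_X^2$.

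Pass to the horizon $T'=LT$, and let $x$ and $W$ now refer to it. Apply independent copies of the given experiment to the $L$ subintervals, and let $\F_0$ be the resulting $\sigma$-field. Subadditivity of entropy gives $H(W|\F_0)\le qT'$.

Let $\hat x$ be the concatenation of the $L$ separate estimates, and put $\zeta=x-\hat x$. Then $\E|\zeta|^2=v$. The product of the ergodic shift by $T$ with an i.i.d.\ sequence is ergodic. Hence $|\zeta|^2\to v$ in $\mathrm L_1$ as $L\to\infty$.

Now append $m=\lfloor\Delta T'\rfloor$ samples
\[
y_k=\langle g_k,x\rangle+\sqrt\eta\,z_k ,
\]
where the $g_k$ and $z_k$ are independent and standard Gaussian. Put $\F_k=\sigma(\F_{k-1},g_k,y_k)$. The new experiment is $\F_m$. Clearly $v'\le v$ and $q'\le q$. Since $\hat x$ is $\F_0$-measurable,
\begin{equation}\label{eq:mean}
\E|\E[\zeta|\F_k]|^2\le v-v',\qquad0\le k\le m .
\end{equation}

Let $C_k$ be the conditional covariance of $x$ given $\F_k$, and let $d_k=\E\,\tr\,C_{k-1}-\E\,\tr\,C_k$. Consider the best linear use of $y_k$ given $\F_{k-1}$ and $g_k$. With the Cauchy--Schwarz inequality, it gives
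\begin{align*}
d_k&\ge\E\frac{|C_{k-1}g_k|^2}{g_k^{\mathsf T}C_{k-1}g_k+\eta}\ge\frac{(\E|C_{k-1}g_k|)^2}{\sigma_X^2+\eta}\\
&\ge\frac2\pi\,\frac{(\E\|C_{k-1}\|_F)^2}{\sigma_X^2+\eta},
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm. Since $\sum_kd_k\le\sigma_X^2$, the average of $\E\|C_{k-1}\|_F$ over $1\le k\le m$ is $O(m^{-1/2})$. Take $L$ so large that this average is at most $\beta/2$, that $\E||\zeta|^2-v|\le\beta$, and that $m\ge(1-\beta)\Delta T'$.

Suppose that $v-v'\le\beta/2$. If $\zeta'$ is a conditionally independent copy of $\zeta$ given $\F_{k-1}$, then \eqref{eq:mean} gives
\[
\E|\langle\zeta,\zeta'\rangle|\le\E\big\|\E[\zeta\zeta^{\mathsf T}|\F_{k-1}]\big\|_F\le\E\|C_{k-1}\|_F+\beta/2 .
\]
Apply Lemma~\ref{lem:clt} with $k$ drawn uniformly and included in the conditioning. We obtain
\[
\frac1m\sum_{k=1}^mh(y_k|\F_{k-1},g_k)\ge\tfrac12\ln\big(2\pi e(v+\eta)\big)-\omega(\beta).
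\]
On the other hand, $y_k-\langle g_k,c(W)\rangle$ has second moment at most $D+\eta$. Therefore
\[
h(y_k|W,\F_{k-1},g_k)\le\tfrac12\ln\big(2\pi e(D+\eta)\big).
\]
The difference of these two conditional entropies is $H(W|\F_{k-1})-H(W|\F_k)$. Summing over $k$ proves \eqref{eq:step}.

\subsubsection*{Iteration} Fix $F>0$ and an integer $J$, and let $\Delta=F/J$. Start from the trivial experiment and perform $J$ steps, obtaining $(v_j,q_j)$ with $q_0\le R$ and $q_J\ge0$. Put
\[
\varphi(f)=\Big[\frac12\ln\frac{\mmse(f)}{D+\eta}-\omega(\beta)\Big]^+ .
\]
This function is bounded and non-increasing. At most $2\sigma_X^2/\beta$ steps have $v_j-v_{j+1}>\beta/2$. For every other step, \eqref{eq:exp} and \eqref{eq:step} give $q_j-q_{j+1}\ge(1-\beta)\Delta\,\varphi(j\Delta)$. Hence
\[
\frac{R}{1-\beta}\ge\int_0^F\varphi(f)\,df-\frac{2\sigma_X^2}{\beta}\,\Delta\,\varphi(0).
\]
Let $J\to\infty$, then $\beta\to0$, then $\eta\to0$, and finally $F\to\infty$.\hfill$\square$

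\subsection{Proof of Theorem~\ref{thm:converse}}
\subsubsection*{The signal} For an integer $K$ put $\delta=\frac1{2K}\ln(M(0)/M(F))$. Take $K$ so large that $M(0)(e^{4\delta}-1)\le\epsilon/2$. Let $u(\cdot)$ be the inverse function of $M$, and define
\[
\nu_i=M(0)e^{-2i\delta},\quad u_i=u(\nu_i),\quad P_i=\nu_{i-1}-\nu_i .
\]
Thus $u_0=0$, $u_K=F$ and $P_i=(e^{2\delta}-1)\nu_i$.

Fix a small $\eta\in(0,1/2)$ and then a large integer $\ell$, which will be the block duration. Set
\[
n=\ell^2,\qquad N_i=2\lfloor e^{\delta u_i\ell}/2\rfloor,\qquad s=\frac{\eta\nu_K}{K\ell}.
\]
For $1\le i\le K$, the $i$th codebook consists of $N_i/2$ independent $\mathcal N(0,\frac{P_i}{\ell}I_n)$ vectors and their negatives. For large $\ell$ the following hold with probability close to one, and we fix codebooks for which they do.
\begin{itemize}
\item[(a)] Each word $c$ of layer $i$ satisfies $||c|^2-P_i\ell|\le\eta\ell$. Any two distinct words, of any layers, satisfy $\langle c,c'\rangle\le\eta\ell$.
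\item[(b)] A uniformly chosen word of layer $i$ has covariance at most $(1+\eta)\frac{P_i}{\ell}I_n$.
\item[(c)] For each $i$ and all $\xi\in\R^n$, with the sum taken over layer $i$,
\[
e^{-s|\xi|^2/2}\Big|\frac1{N_i}\sum_c\cos\langle\xi,c\rangle-e^{-P_i|\xi|^2/(2\ell)}\Big|\le\frac{2\ell^2}{\sqrt{N_i}}.
\]
\end{itemize}
Each condition in (a) fails with probability $e^{-\Omega(\ell^2)}$, and there are $e^{O(\ell)}$ of them. Property (b) holds because $N_i$ is exponentially larger than $n$.

For (c), the Gaussian factor alone suffices when $|\xi|>\ell^2$. The ball $|\xi|\le\ell^2$ has a $1/N_i$-net with $e^{O(\ell^3)}$ points. By Hoeffding's inequality, the difference inside the absolute value exceeds $\ell^2/\sqrt{N_i}$ in magnitude at a given point with probability at most $2e^{-\ell^4/4}$. By (a) this difference is $O(\sqrt\ell)$-Lipschitz, so the bound extends from the net to the ball.

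For $j\in\mathbb Z$ let
\[
x_j=\sum_{i=1}^Kc_i(w_{ij})+z_j\in\R^n .
\]
Here $c_i(w)$ is the $w$th word of layer $i$, the indices $w_{ij}$ are uniform, $z_j\sim\mathcal N(0,\frac{\nu_K}{\ell}I_n)$, and all these variables are independent. Choose smooth orthonormal functions $\psi_1,\ldots,\psi_n$ supported in $(0,\ell)$, and an independent phase $t_0$ uniform on $[0,\ell)$. Define
\[
X(t)=\sum_j\sum_{k=1}^nx_{j,k}\,\psi_k(t-j\ell-t_0).
\]
This is a suspension of an i.i.d.\ sequence, so it is stationary and ergodic. It has mean zero and finite variance.

\subsubsection*{Proof of (ii)} Let $\nu_{i+1}\le D<\nu_i$ and $l=\max\{i-1,0\}$. Then
\[
R_M(D)=\int_D^{\nu_0}\frac{u(t)}{2t}\,dt>\delta\sum_{k\le l}u_k .
\]
At rate $R_M(D)$ we can therefore describe the first $l$ layers of every block. We can also describe $t_0$ with an accuracy that tends to zero as $T\to\infty$. By (a), the limiting distortion is at most
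\[
\nu_l+K\eta\le De^{4\delta}+K\eta\le D+\epsilon
\]
when $\eta$ is small.

\subsubsection*{Reduction for (i)} Since $\mmse$ is non-increasing and $\nu_{i-1}-\nu_i\le\epsilon/2$, it suffices to show that $\mmse(f)\ge M(f)-\epsilon/2$ for $f\in\{u_1,\ldots,u_K\}$. Fix such an $f$.

Take $T=(B+1)\ell$. For every phase, $[0,T]$ contains $B$ complete blocks, which we label $x=(x_1,\ldots,x_B)$. Reveal $t_0$ and all the other blocks to the decoder.

Each sample is a mean-square limit of finite linear combinations of values of $X$. Along a subsequence, this convergence also holds conditionally on almost every $t_0$. Since the blocks are independent and centered, the samples then reduce to $Y=Ax$ for a matrix $A$ that depends only on $t_0$. After deleting dependent rows and adding others, we may assume that $A$ has full row rank $m=\lfloor fT\rfloor$. All estimates below are uniform in $A$.

Let $\mathcal I=\{1,\ldots,K\}\times\{1,\ldots,B\}$. For $V\subset\mathcal I$, let $w_V$ denote the indices in $V$ and let $c_V$ denote their contribution to $x$. Define
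\begin{align*}
a_j(V)&=\nu_K+\sum_{i:(i,j)\notin V}P_i,\qquad\rho(V)=\sum_{(i,j)\in V}\ln N_i,\\
\Sigma_V&=\ell^{-1}A\,\mathrm{diag}\big(a_1(V)I_n,\ldots,a_B(V)I_n\big)A^{\mathsf T},\\
\Phi(V)&=\rho(V)+\tfrac12\ln\det(2\pi e\Sigma_V),\qquad\Phi^*=\min_V\Phi(V).
\end{align*}
Let $p$ be the density of $Y$, and let $p_S$ be the density of $Y-Ac_S$ for $S\subset\mathcal I$.

\subsubsection*{Step 1: a lower bound on $p(Y)$} We claim that the event
\[
\mathcal G=\{p(Y)\ge e^{-\Phi^*-2\eta m}\}
\]
has probability tending to one as $B\to\infty$.

Let $V$ minimize $\Phi$, and put $Z=Y-Ac_V$. By (b), $\E Z^{\mathsf T}\Sigma_V^{-1}Z\le(1+\eta)m$. This is a quadratic form in the independent centered blocks of $x-c_V$. Its matrix $A^{\mathsf T}\Sigma_V^{-1}A$ has rank $m$ and operator norm at most $\ell/\nu_K$. Its variance is therefore $O(m)$, with a constant independent of $A$ and $B$. So $Z^{\mathsf T}\Sigma_V^{-1}Z\le(1+2\eta)m$ with probability tending to one.

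Let $\tilde p$ be the uniform mixture, over $w_V$, of the densities $\mathcal N(Ac_V,\Sigma_V)$. On the event just described, the term of the true $w_V$ gives $\tilde p(Y)\ge e^{-\Phi^*-\eta m}$. Markov's inequality gives $\Prob\big(\tilde p(Y)>e^{\eta m}p(Y)\big)\le e^{-\eta m}$, which proves the claim.

\subsubsection*{Step 2: an upper bound on $p_S$} We claim that, for large $\ell$ and every $S$, we can write $p_S=p^{(1)}+p^{(2)}$ with
\begin{align}
\|p^{(1)}\|_2^2&\le\exp\Big(\rho(S)-\min_{V\supset S}\Phi(V)+2\eta m\Big),\label{eq:L2}\\
\|p^{(2)}\|_1&\le3^{KB}e^{-\eta^2m/4}.\label{eq:L1}
\end{align}

Split $z_j$ into independent Gaussian parts $z_{0j},z_{1j},\ldots,z_{Kj}$, where $z_{ij}\sim\mathcal N(0,sI_n)$ for $i\ge1$. Write the law of $c_i(w_{ij})+z_{ij}$ as $\gamma_i+\lambda_i$, where $\gamma_i=\mathcal N(0,(\frac{P_i}{\ell}+s)I_n)$. The signed measure $\lambda_i$ has total variation at most $2$. By (c), its Fourier transform is bounded by $2\ell^2/\sqrt{N_i}$.

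Expand the convolution over all $(i,j)\notin S$, and let $V\setminus S$ be the set of factors in which $\lambda_i$ is chosen. This gives
\[
p_S=\sum_{V\supset S}\phi_V*\Lambda_V .
\]
Here $\phi_V$ is a centered Gaussian density whose covariance $\Sigma'_V$ satisfies $\Sigma_V'\succeq(1-\eta)\Sigma_V$. The signed measure $\Lambda_V$ is the image under $A$ of the convolution of the chosen factors. It has total variation at most $2^{|V\setminus S|}$, and
\[
\sup|\hat\Lambda_V|\le(2\ell^2)^{KB}e^{-(\rho(V)-\rho(S))/2}.
\]

Split $\phi_V$ according to whether $y^{\mathsf T}(\Sigma_V')^{-1}y\ge(1-\eta)m$. The part where this fails has mass at most $e^{-\eta^2m/4}$, by the chi-square lower tail. Summing its contributions over $V$ defines $p^{(2)}$ and gives \eqref{eq:L1}.

The other part has mass at most one and is bounded by
\[
\det(2\pi e\Sigma_V)^{-1/2}e^{3\eta m/2},
\]
so the same quantity bounds its squared $\mathrm L_2$ norm. Plancherel's identity and the triangle inequality over at most $2^{KB}$ sets give
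\[
\|p^{(1)}\|_2\le(4\ell^2)^{KB}\exp\Big(\frac{\rho(S)-\min_{V\supset S}\Phi(V)}2+\frac{3\eta m}4\Big).
\]
Since $m\ge fB\ell$ for large $\ell$, we have $(4\ell^2)^{KB}\le e^{\eta m/4}$, and \eqref{eq:L2} follows.

\subsubsection*{Step 3: what can be decoded} Let $w'$ be drawn from the conditional law of $w$ given $Y$, conditionally independently of $w$. By Bayes' rule,
\[
\Prob(w'_S=w_S\,|\,w,Y)=e^{-\rho(S)}\,p_S(Y-Ac_S)/p(Y).
\]
Put $\alpha=e^{\Phi^*+2\eta m-\rho(S)}$. Then
\begin{align*}
\Prob(\{w_S'=w_S\}\cap\mathcal G)&\le\int\min\{p_S,\alpha p_S^2\}\\
&\le4\alpha\|p^{(1)}\|_2^2+2\|p^{(2)}\|_1 .
\end{align*}
The last step uses the fact that, at each point, $|p^{(1)}|$ or $|p^{(2)}|$ is at least $p_S/2$.

If $\Phi(V)\ge\Phi^*+5\eta m$ for every $V\supset S$, this bound is at most
\[
4e^{-\eta m}+2\cdot3^{KB}e^{-\eta^2m/4}.
\]
For large $\ell$, its sum over the $2^{KB}$ sets $S$ tends to zero as $B\to\infty$. Hence, with probability tending to one, the agreement set
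\[
\mathcal A=\{(i,j):w_{ij}=w'_{ij}\}
\]
is contained in some $V$ with $\Phi(V)<\Phi^*+5\eta m$.

\subsubsection*{Step 4: near-minimizers} Let $V$ be such a set. Let $i_j$ be the largest $i$ with $(i,j)\in V$, and put $i_j=0$ if there is none. Let $U=\{(i_j,j):i_j\ge1\}$.

All layers of block $j$ beyond $i_j$ lie outside $V$, so $a_j(V)\ge\nu_{i_j}$. Since $P_i=(e^{2\delta}-1)\nu_i$, it follows that $a_j(V\setminus U)\le e^{2\delta}a_j(V)$. Thus $\Sigma_{V\setminus U}\preceq e^{2\delta}\Sigma_V$, and
\[
\Phi^*\le\Phi(V\setminus U)\le\Phi(V)-\rho(U)+\delta m .
\]
Therefore $\rho(U)\le(\delta+5\eta)m$. As $\ln N_i\ge\delta u_i\ell-1$, we get
\[
\frac1B\sum_ju_{i_j}\le\Big(1+\frac{5\eta}{\delta}\Big)\frac m{B\ell}+\frac1{\delta\ell}=f+o(1).
\]
Here and below, $o(1)$ tends to zero as $B\to\infty$, then $\ell\to\infty$, and then $\eta\to0$. By the convexity, monotonicity and continuity of $M$,
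\[
\frac1B\sum_j\nu_{i_j}=\frac1B\sum_jM(u_{i_j})\ge M(f)-o(1).
\]
The layers of $V$ in block $j$ have total power at most $\nu_0-\nu_{i_j}$. With Step 3, this gives
\begin{equation}\label{eq:agree}
\frac1B\,\E\sum_{(i,j)\in\mathcal A}P_i\le\nu_0-M(f)+o(1).
\end{equation}

\subsubsection*{Step 5: the error} Write $x=c(w)+z$. By (a) and \eqref{eq:agree},
\begin{align*}
\E|\E[c(w)|Y]|^2&=\E\langle c(w),c(w')\rangle\\
&\le B\ell\,\big(\nu_0-M(f)+o(1)\big).
\end{align*}
Given $w$, the samples reveal an $m$-dimensional projection of $z$. Hence
\[
\E|\E[z|Y]|^2\le m\nu_K/\ell=B\ell\cdot o(1).
\]
Finally, $\E|x|^2\ge B\ell(\nu_0-K\eta)$. The triangle inequality now yields
\[
\E|x-\E[x|Y]|^2=\E|x|^2-\E|\E[x|Y]|^2\ge B\ell\,(M(f)-o(1)).
\]
Choose $\eta$ small and then $\ell$ large enough for the $K$ values of $f$. Dividing by $T$ and letting $B\to\infty$ proves (i).\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:soft}}
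Fix $\tau>\mmse(f_1)/f_2$ and $r\in(0,R]$. Choose a good $T_0$ and a sampler of rate $f_1$ on $[0,T_0]$ with error $v<\tau f_2$. Repeat it over $T=LT_0$, and let $\tilde X$ be the concatenated estimate. By the ergodic theorem, $\|X-\tilde X\|^2/T\to v$ and $\|X\|^2/T\to\sigma_X^2$ in $\mathrm L_1$.

Take codebooks $\mathcal C$ with at most $e^{rT}$ words whose distortion tends to $D_X(r)$. Projecting the words on the ball of radius $2\sigma_X\sqrt T$ preserves this property, because the projection is $1$-Lipschitz and moves $X$ by $o(T)$ in mean square. We therefore assume that all words lie in this ball.

Let $x$ and $\tilde x$ be the projections of $X$ and $\tilde X$ on the span of $\mathcal C$, in orthonormal coordinates, and put $\zeta=x-\tilde x$. Note that $\|X-c\|^2-|x-c|^2$ does not depend on $c\in\mathcal C$.

\subsubsection*{The second group of samples} Let $G$ be an independent standard Gaussian matrix with $m=\lfloor f_2T\rfloor$ rows. From the samples $Gx$ the encoder computes $y=G\zeta$ and
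\[
U=\tilde x+G^{\mathsf T}y/m .
\]
Decomposing $G$ along $\zeta$ and its orthogonal complement gives
\[
U=x+\Big(\frac{|y|^2}{m|\zeta|^2}-1\Big)\zeta+\frac{|y|}m\,\Pi\xi .
\]
Here $\Pi$ projects on $\zeta^\perp$, and $\xi$ is standard Gaussian and independent of $(X,y)$. If $\zeta=0$, then $U=x$. The middle term has second moment $2\E|\zeta|^2/m=O(1)$. Also, $\E(|y|^2/m^2-\tau)^+\to0$.

\subsubsection*{The encoder} For a parameter $t>0$, the encoder draws a word from the law
\[
\pi(c)\propto\exp\big(-|U-c|^2/2t\big),\qquad c\in\mathcal C .
\]
Let $\bar c$ and $\Gamma$ be the mean and covariance of $\pi$. Let $d_T$ be the resulting distortion per unit time, and put
\[
h_T=\E H(\pi)/T\le r,\qquad V_T=\E\,\tr\,\Gamma/T\le4\sigma_X^2 .
\]
Pass to a subsequence along which these three bounded quantities converge to $d$, $h$ and $V$. Put $\mathcal E=d-D_X(r)\ge0$. Fixing favorable values of $G$ and of the encoder's randomness shows that $D^\star(f_1+f_2,R)\le d$.

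The law $\pi$ minimizes $\sum_c\pi(c)|U-c|^2-2tH(\pi)$. Compare it with the point mass at the word $c^*$ nearest to $X$. This gives
\[
\sum_c\pi(c)|x-c|^2-|x-c^*|^2\le2tH(\pi)+2\langle U-x,\bar c-c^*\rangle .
\]
The middle term of $U$ contributes $O(\sqrt T)$ to the expectation of the right side. The Gaussian term is uncorrelated with $c^*$. Since the Jacobian of $\bar c$ with respect to $U$ is $\Gamma/t$, Gaussian integration by parts gives
\[
\E\Big\langle\frac{|y|}m\Pi\xi,\bar c\Big\rangle=\E\Big[\frac{|y|^2}{m^2}\,\frac{\tr(\Pi\Gamma)}t\Big]\le\frac{\tau TV_T}t+o(T).
\]
Therefore
\begin{equation}\label{eq:gibbs}
\mathcal E\le2th+2\tau V/t .
\end{equation}

\subsubsection*{Optimality of the codebook} Let $-2\theta$ be the left derivative of $D_X$ at $r$. By convexity, $D_X(r')\ge D_X(r)-2\theta(r'-r)$ for all $r'>0$.

The selected word has mutual information at most $(r-h_T)T$ with $X$. Applying \eqref{eq:sct} at rates decreasing to $r-h_T$ gives
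\begin{equation}\label{eq:h}
\mathcal E\ge2\theta h .
\end{equation}
The midpoint of two independent draws from $\pi$ takes at most $e^{2rT}$ values, and its distortion is $d_T-V_T/2$. Thus $d-V/2\ge D_X(2r)\ge D_X(r)-2\theta r$, that is,
\begin{equation}\label{eq:V}
V\le2\mathcal E+4\theta r .
\end{equation}
Suppose that $\theta\ge32\tau$, and take $t=\theta/2$. Then \eqref{eq:gibbs}--\eqref{eq:V} give
\[
\mathcal E\le\frac{\mathcal E}2+\frac{8\tau}\theta\,\mathcal E+16\tau r\le\frac34\,\mathcal E+16\tau r .
\]
Hence $\mathcal E\le64\tau r$.

\subsubsection*{Choice of $r$} Consider the infimum of the convex function $D_X(r)+64\tau r$ over $(0,R]$. If it is attained at some $r$, then $\theta\ge32\tau$ there, and
\[
D^\star(f_1+f_2,R)\le D_X(r)+64\tau r\le D_X(R)+64\tau R .
\]
Otherwise it is approached as $r\downarrow0$. In that case, \eqref{eq:gibbs} with $t=r^{-1/2}$ gives $\mathcal E\le(2+8\tau\sigma_X^2)\sqrt r$, which tends to zero. So again $D^\star(f_1+f_2,R)\le D_X(R)+64\tau R$. Letting $\tau\downarrow\mmse(f_1)/f_2$ completes the proof.\hfill$\square$

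\end{document}
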